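# Neuron groups in binarized neural networks robustness verification: the cost per input of exact linear formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxations used to verify a binarized neural network become stronger when several neurons are convexified together. For two neurons, Lubczyk and Neto obtained an exact extended formulation whose size is linear in the number $n$ of inputs. We treat arbitrary groups of neurons of a layer. For weights in $\{-1,0,1\}$ and $n\to\infty$, we determine the worst-case number of inequalities needed per input, up to constant factors in the exponent. It is $2^{\Theta(m)}$ for $m$ neurons. It is $m^{\Theta(r)}$ for $m\ge r^3$ neurons with biases and a weight matrix of rank at most $r$. Without biases, it is $2^{\Theta(r^2)}$ for rank at most $r$ and any number of neurons. The upper bounds rest on a description of integer hulls by congruences with bounded moduli. The lower bounds are unconditional and apply to all linear extended formulations.

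**Keywords:** Disjunctive programming · Extension complexity · Robustness verification

## 1 Introduction

Binarized neural networks (BNNs) are cheap to store and to evaluate, but their discontinuous activations make it difficult to certify that a prediction survives small changes of the input. Integer programming methods address this task through linear relaxations. The strongest relaxation of a group of neurons is the convex hull of its input/output pairs.

Lubczyk and Neto [17] obtained this hull for two neurons by describing separately the inputs that produce each of the four output patterns. Two questions arise for larger groups. Can the inputs producing a given pattern still be convexified at a small cost per input? And is it necessary to pay this cost for exponentially many patterns? We answer both positively. Our contributions are

- a description of the hull of any system of linear inequalities in binary variables by congruences, with moduli polynomial in the number of rows, the number of distinct columns and the largest minor (Theorem 1);
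- an exact formulation for $m$ neurons with $n$ inputs, arbitrary biases and a $\{-1,0,1\}$ weight matrix of rank $r\geq1$, of size
$$\min\{2^m,(m+1)^r\}\cdot\Big(O\big(n\,r^2\log 2r\big)+(2r)^{O(r^2)}\Big)$$
(Theorem 2, which also covers larger integer weights);
- lower bounds showing that the coefficient of $n$ is optimal, up to constant factors in the exponent, in the three regimes listed in the abstract (Theorem 3).

Section 2 presents the verification problem and earlier work. The formulations are derived in Section 3 and the lower bounds in Section 4. Section 5 concludes.

## 2 Robustness verification problem in BNNs

### 2.1 Description of BNNs

Let $\mathbb B=\{-1,1\}$, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. We set $\operatorname{sign}(x)=1$ for $x\ge0$ and $\operatorname{sign}(x)=-1$ otherwise. The map $\sigma$ applies this function to each entry of a vector.

A *layer* with $n$ inputs and $m$ neurons consists of weights $W\in\mathbb Z^{m\times n}$ and biases $\beta\in\mathbb Q^m$. Its graph is
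$$S(W,\beta)=\{(y,t)\in\mathbb B^n\times\mathbb B^m:\ t=\sigma(Wy+\beta)\}.$$
The layer is *ternary* if its weights lie in $\{-1,0,1\}$, and *bias-free* if $\beta=0$. Its *rank* is the rank of $W$. Any group of neurons of a layer is again a layer.

A BNN is a sequence of ternary layers $(W^k,\beta^k)$, $k\in[s+1]$, where layer $k$ has $n_k$ neurons. From an input $y^0\in\mathbb B^{n_0}$ it computes $y^k=\sigma(W^ky^{k-1}+\beta^k)$ for $k\in[s]$. The entries of $W^{s+1}y^s+\beta^{s+1}$ are the scores of the classes.

### 2.2 Robustness verification problem

Let $\bar y$ be an input of class $i$, and let $i'$ be another class. Write $e_i$ for the $i$th unit vector. The network is robust at $\bar y$ against $i'$, with radius $\epsilon$, if the following problem has a negative optimal value:
$$\begin{aligned}\max\ \ &(e_{i'}-e_i)^\top(W^{s+1}y^s+\beta^{s+1})\\ \text{s.t.}\ \ &(y^{k-1},y^k)\in S(W^k,\beta^k),\quad k\in[s],\\ &\|y^0-\bar y\|_1\le\epsilon .\end{aligned}\tag{1}$$

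An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set has $P$ as an affine image. Its *size* is its number of inequalities. The smallest possible size is the *extension complexity* $\operatorname{xc}(P)$. It does not increase when passing to a face or to an affine image.

The *cost per input* of a class of layers is
$$\limsup_{n\to\infty}\ \frac1n\,\max\ \operatorname{xc}\big(\operatorname{conv}S(W,\beta)\big),$$
where the maximum is over the layers of the class with $n$ inputs.

### 2.3 Related work

The hull of a single neuron was described by Han and Gómez [13] and by Lyu and Huchette [18]. Kim and Luedtke [16] extended the description to ternary neurons with biases. The work closest to ours is that of Lubczyk and Neto [17] on pairs, recalled in §3.1. For a ternary layer of rank $r$, the standard conversion of a dynamic program into a linear program [19] gives size $O(n(2n+1)^r)$, so the degree in $n$ grows with the rank.

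Linear optimization over these hulls is an integer program with few constraints, or with constraints on a low-dimensional image. Algorithms for such programs include [4,6,8], and they yield separation through the ellipsoid method. A running time bound does not by itself bound extension complexity. Our results concern formulation size, and we claim no gain in running time over these algorithms.

Relaxing equations to congruences goes back to Gomory [12]. Bell and Shapiro [3] combined such relaxations with Lagrange multipliers and closed the duality gap by enlarging the group. Theorem 1 bounds the moduli needed in this approach independently of the right-hand side and of the multiplicities of the columns. Eisenbrand and Rothvoss [7] also describe integer hulls through residue classes, with the number of variables as a parameter.

We use the sorting network formulations of Goemans [11] and of Kaibel and Pashkovich [14]. Our lower bounds follow the rectangle covering method of Yannakakis [21] and its use with unique disjointness by Fiorini et al. [9]. The counting argument adapts that of Kaibel and Weltge [15], so that the exponential bound gets multiplied by the number of inputs. Packing bits into larger symbols is a standard device in parameterized lower bounds; see [10] for extension complexity.

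## 3 Disjunctive programming based view to neuron groups in BNNs

We first recall the case of two neurons. We then describe the pieces of the disjunction for an arbitrary layer and assemble them into a formulation.

### 3.1 Neuron pair convexification

Put $z=(y+\mathbf 1)/2\in\{0,1\}^n$, and let $w_i^\top$ be row $i$ of $W$. Neuron $i$ outputs $1$ exactly when $w_i^\top z\ge\eta_i$, where $\eta_i=\lceil(w_i^\top\mathbf 1-\beta_i)/2\rceil$. Hence the inputs producing a pattern $t\in\mathbb B^m$ form a *piece*
$$Z=\{z\in\{0,1\}^n:\ Az\ge h\},\tag{2}$$
where $A=\operatorname{diag}(t)W$ and $h$ is integral.

Lubczyk and Neto [17, Propositions 1 and 2] consider two bias-free neurons with weights in $\mathbb B$ and $n$ even. They describe the hull of each of the four pieces by adding at most one inequality to its linear relaxation, and they deduce polynomial-time separation.

For instance, take the neurons $\operatorname{sign}(\sum_i y_i)$ and $\operatorname{sign}(\sum_{i\le k}y_i-\sum_{i>k}y_i)$, and the pattern $t=(1,1)$. The two slacks in (2) add up to $\sum_{i\le k}y_i$. If $k$ is odd, one slack is odd, which gives the additional inequality $\sum_{i\le k}y_i\ge1$. This argument only uses that a nonnegative integer is at least its residue modulo 2. We show that the same principle, with larger moduli, describes every piece.

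### 3.2 Disjunctive programming based approach for neuron groups

Residues modulo $N$ are taken entrywise in $\{0,\dots,N-1\}$. For a system (2) and a positive integer $N$, let $P_N$ be the set of means $\mathbb E[z]$ of random vectors $z\in\{0,1\}^n$ satisfying
$$\mathbb E[Az-h]\ \ge\ \mathbb E[(Az-h)\bmod N].\tag{3}$$
The values of $z$ are not required to lie in $Z$.

**Theorem 1.** *Let $A\in\mathbb Z^{m\times n}$ have $q$ distinct columns, and let $h\in\mathbb Z^m$. Let the positive integer $R$ bound the absolute values of all minors of $A$. Then, with $M=(2(q+m)R)^8$,*
$$\operatorname{conv}(Z)=\bigcap_{\delta=1}^{R}P_{M\delta}.$$

The proof relies on a duality statement. A function on $\mathbb Z$ is called convex if its successive differences are nondecreasing.

**Proposition 1.** *Let $C\in\mathbb Z^{m\times\kappa}$ have rank $m\geq1$, and let the positive integer $R$ bound the absolute values of its minors. Put $G=2\kappa R$ and $M=G^8$. Let $f(x)=\sum_jf_j(x_j)$, with every $f_j:\mathbb Z\to\mathbb R$ convex, and suppose that $x^*$ minimizes $f$ on $\{x\in\mathbb Z^\kappa:Cx=h\}$. Then there are $\delta\in[R]$ and $\pi\in\mathbb R^m$ such that*
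$$f(x)+\pi^\top(Cx-h)\ge f(x^*)\quad\text{for all }x\in\mathbb Z^\kappa\text{ with }Cx\equiv h\pmod{M\delta}.$$

*Proof.* By translation we may assume $x^*=0$, $h=0$ and $f_j(0)=0$ for all $j$. Thus $f\ge0$ on the integer kernel of $C$. Write $c_j$ for column $j$ of $C$ and $\|\cdot\|$ for the maximum norm. Vectors are *conformal* if they lie in a common closed orthant. We use two standard facts (see [5,20]).

- **(F1)** Consider an integer matrix with at most $2\kappa$ columns and minors bounded by $R$. By Cramer's rule and Carathéodory's theorem, each kernel vector is a nonnegative combination of at most $2\kappa$ conformal integer kernel vectors of norm at most $R$. Splitting off the integer parts of the coefficients, each integer kernel vector is a sum of conformal integer kernel vectors of norm at most $G$.
- **(F2)** For conformal integer vectors, convexity and $f_j(0)=0$ give $f(x+x')\ge f(x)+f(x')$.

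*Step 1: slopes.* Let $L=G^3$ and define
$$s_{j,1}=f_j(L+1)-f_j(L),\qquad s_{j,-1}=f_j(-L-1)-f_j(-L),$$
$$s(u)=\sum_j\big(s_{j,1}\,u_j^++s_{j,-1}\,(-u_j)^+\big).$$
Since $s_{j,1}+s_{j,-1}\ge0$, the function $s$ is sublinear. It is linear on each orthant. For integer vectors $x,u$, convexity gives
$$f(x+u)\le f(x)+s(u)\quad\text{if }\|x\|\le L\text{ and }\|x+u\|\le L,\tag{4}$$
$$f(x+u)\ge f(x)+s(u)\quad\text{if }x,u\text{ are conformal and }|x_j|\ge L\text{ whenever }u_j\ne0.\tag{5}$$
By (4), every integer kernel vector $u$ of norm at most $R$ satisfies $s(u)\ge f(u)\ge0$. By (F1), $s\ge0$ on the whole kernel of $C$.

*Step 2: the multiplier.* By linear programming duality, the set
$$\Pi=\{\pi:\ s_{j,\varepsilon}+\varepsilon\pi^\top c_j\ge0\ \text{ for all }j\in[\kappa],\ \varepsilon\in\mathbb B\}$$
is nonempty, and for every $a\in\mathbb R^m$,
$$\max_{\pi\in\Pi}\pi^\top a=\min\{s(u):\ u\in\mathbb R^\kappa,\ Cu=-a\}.\tag{6}$$
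The set $\Pi$ is bounded because $C$ has rank $m$. For each of its $2\kappa$ defining inequalities, choose a point of $\Pi$ with maximum slack. Let $\bar\pi$ be the average of these points. Every slack at $\bar\pi$ is at least $1/(2\kappa)$ times its maximum over $\Pi$.

Replace $f(x)$ by $f(x)+\bar\pi^\top Cx$, and update $s$ and $\Pi$ accordingly. The values of $f$ on the kernel are unchanged, and (F2), (4), (5) and (6) remain valid. We now have
$$s_{j,\varepsilon}\ge0,\qquad \max_{\pi\in\Pi}\varepsilon\pi^\top c_j\le(2\kappa-1)s_{j,\varepsilon}.$$
It remains to find $\delta$ such that $f(x)\ge0$ whenever $Cx\equiv0\pmod{M\delta}$.

Put $\tau_j=\min\{s_{j,1},s_{j,-1}\}$. We claim that
$$\text{each of }c_j,-c_j\text{ equals }Cu\text{ for some }u\in\mathbb Z^\kappa\text{ with }\|u\|\le G,\ s(u)\le G\tau_j.\tag{7}$$
Choose $\varepsilon$ with $s_{j,\varepsilon}=\tau_j$. For $\varepsilon c_j$, take $u=\varepsilon e_j$. For the opposite vector, (6) has a basic optimal solution $u'$ with $Cu'=-\varepsilon c_j$ and $s(u')\le(2\kappa-1)\tau_j$. By Cramer's rule, there is $g\in[R]$ such that $gu'$ is integral and has norm at most $R$. Then $u=gu'+(g-1)\varepsilon e_j$ satisfies $Cu=-\varepsilon c_j$, $\|u\|\le2R$ and $s(u)\le2\kappa R\tau_j$. This proves (7).

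*Step 3: the modulus.* Scan the columns by nondecreasing $\tau_j$, keeping each column that is linearly independent of those already kept. This gives a basis $B=(b_1,\dots,b_m)$. Set $\delta=|\det B|$.

Let $x$ be integral with $Cx\equiv0\pmod{M\delta}$. Then $Cx=Bw$ for some $w\in M\mathbb Z^m$. If $w=0$, then $f(x)\ge0$. Otherwise, let $i$ be the last index with $w_i\ne0$, and let $\tau$ be the value $\tau_j$ of the column $b_i$.

Row $i$ of $B^{-1}C$ has entries of absolute value at most $R$. It vanishes on all columns with $\tau_j<\tau$, since these lie in the span of $b_1,\dots,b_{i-1}$. Its product with $x$ is $w_i$, and $|w_i|\ge M$. Hence some index $j_0$ satisfies
$$\tau_{j_0}\ge\tau,\qquad |x_{j_0}|\ge\frac{M}{\kappa R}=2G^7.\tag{8}$$

*Step 4: proof that $f(x)\ge0$.* Apply (F1) to the matrix $[C,-B]$. It writes $(x,w)$ as a sum of conformal integer vectors $(x^l,w^l)$ of norm at most $G$, with $Cx^l=Bw^l$. By conformality, each $w^l$ is supported on $[i]$.

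Thus $-Bw^l$ is a sum of at most $mG\le G^2/2$ vectors among $\pm b_1,\dots,\pm b_i$. By (7), it equals $Cu^l$ for an integer vector with $\|u^l\|\le G^3/2$ and $s(u^l)\le G^3\tau$. The vector $x^l+u^l$ lies in the integer kernel and has norm at most $L$. So (4) gives
$$f(x^l)\ge f(x^l+u^l)-s(u^l)\ge-G^3\tau.\tag{9}$$

We only use (9) for a bounded number of summands. For each coordinate $j$, mark $L$ summands with $x^l_j\ne0$, or all such summands if there are fewer. Let $\hat x$ be the sum of the marked vectors $x^l$, each counted once. There are at most $\kappa L\le G^4$ of them. Hence $\|\hat x\|\le G^5$, and $f(\hat x)\ge-G^7\tau$ by (F2) and (9).

For every $j$, either $\hat x_j=x_j$ or $|\hat x_j|\ge L$. We can therefore apply (5). Since all slopes are nonnegative, (8) yields
$$f(x)\ \ge\ f(\hat x)+s(x-\hat x)\ \ge\ -G^7\tau+(2G^7-G^5)\tau\ \ge\ 0.\qquad\square$$

*Proof of Theorem 1.* Every random vector with values in $Z$ satisfies (3). So $\operatorname{conv}(Z)\subseteq P_N$ for all $N$.

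Conversely, let $\bar z$ belong to the intersection and let $\gamma\in\mathbb R^n$. It suffices to find $z^*\in Z$ with $\gamma^\top z^*\le\gamma^\top\bar z$. In particular, this shows that the intersection is empty when $Z$ is.

Let $\bar A$ consist of the distinct columns of $A$, and suppose that its column $a$ occurs $n_a$ times in $A$. Fix $T>2\|\gamma\|_1$. For $0\le k\le n_a$, let $f_a(k)$ be the sum of the $k$ smallest costs $\gamma_j$ among these occurrences. Extend $f_a$ to $\mathbb Z$ with slope $-T$ to the left of $0$ and slope $T$ to the right of $n_a$. Consider the separable convex function
$$f(k,v)=\sum_{a=1}^qf_a(k_a)+T\sum_{i=1}^m(-v_i)^+$$
on the integer solutions of $\bar Ak-v=h$. These solutions are parametrized by $k\in\mathbb Z^q$, and $f$ tends to infinity with $\|k\|$. So a minimizer $(k^*,v^*)$ exists.

The matrix $C=[\bar A,-I]$ has rank $m$ and minors bounded by $R$. Let $\delta$ and $\pi$ be given by Proposition 1, and put $N=M\delta$. Choose a random vector $z$ with mean $\bar z$ satisfying (3). The vector $\mathbb E\lfloor(Az-h)/N\rfloor$ is then nonnegative. It is therefore the mean of a bounded random vector $\xi\in\mathbb Z_+^m$.

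Let $k_a$ be the number of ones of $z$ among the occurrences of column $a$, and set
$$v=\big((Az-h)\bmod N\big)+N\xi.$$
Then $v\ge0$ and $f(k,v)\le\gamma^\top z$. Moreover,
$$\bar Ak-v-h=N\big(\lfloor(Az-h)/N\rfloor-\xi\big)$$
is divisible by $N$ and has mean zero. Taking expectations in Proposition 1 gives
$$f(k^*,v^*)\le\gamma^\top\bar z\le\|\gamma\|_1.$$
An integer vector violating one of the bounds $0\le k_a\le n_a$ or $v\ge0$ has value at least $T-\|\gamma\|_1>\|\gamma\|_1$. So $(k^*,v^*)$ satisfies them all. Choosing the $k_a^*$ cheapest occurrences of each column gives $z^*\in Z$ of cost $f(k^*,v^*)$. $\square$

### 3.3 Extended formulation and separation procedure

Each $P_N$ can be represented by a flow that tracks $Az$ modulo $N$. Using one stage of this flow per input would be expensive. We instead let each stage read many inputs with the same column, and we count their ones with the following known device [11,14].

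**Proposition 2.** *For $p\geq 1$, the polytope $\operatorname{conv}\{(z,e_{\mathbf 1^\top z}):z\in\{0,1\}^p\}$, with unit vectors indexed by $0,\dots,p$, has an extended formulation of size $O(p\log 2p)$.*

*Proof.* Take a network with $O(p\log 2p)$ comparators that sorts in nonincreasing order [1]. For a comparator with inputs $u,v$ and outputs $u',v'$, impose
$$u'+v'=u+v,\qquad u'\ge u,\qquad u'\ge v.$$
For the final outputs, impose $1\ge o_1\ge\dots\ge o_p\ge0$. Set $\mu_k=o_k-o_{k+1}$, where $o_0=1$ and $o_{p+1}=0$.

Every binary input $z$ extends to a solution with $\mu=e_{\mathbf 1^\top z}$. Conversely, in any solution, $(u,v)$ is a convex combination of $(u',v')$ and $(v',u')$. So the input is the mean of a random permutation of $o$. The vector $o$ is itself the mean of the sorted binary vector with $k$ ones, where $k$ has distribution $\mu$. Choosing the permutation and $k$ independently gives the required convex combination. $\square$

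Let $K(m,r)=\sum_{i=0}^r\binom mi$. Note that $K(m,r)\le\min\{2^m,(m+1)^r\}$.

**Theorem 2.** *Let $W\in\mathbb Z^{m\times n}$ have rank $r\ge1$ and entries of absolute value at most $\Delta$. For every $\beta$, the polytope $\operatorname{conv}S(W,\beta)$ has an extended formulation of size*
$$K(m,r)\cdot\Big(O\big(n\,r^2\log(2r\Delta)\big)+(2r\Delta)^{O(r^2)}\Big).\tag{10}$$
*For bias-free ternary layers, $K(m,r)$ may be replaced by $(3^r+1)^r$. The formulation can be built, and the separation problem solved, in time polynomial in this size bound and the input length.*

*Proof.* Consider one piece (2). Among identical rows of $A$, keep one with the largest right-hand side. A column is determined by its entries in $r$ independent rows, and symmetrically for rows. So $A$ now has at most $(2\Delta+1)^r$ rows and $q\le(2\Delta+1)^r$ distinct columns. By Hadamard's inequality we may take $R=(r\Delta)^r$. With $M$ as in Theorem 1, put
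$$Q=R\,(MR)^{r+1}=(2r\Delta)^{O(r^2)}.$$

Partition the inputs into at most $n/Q+q$ *chunks*, each consisting of at most $Q$ inputs with the same column. Apply Proposition 2 to every chunk. This uses $O(n\log Q)$ inequalities. It provides a vector $\bar z\in[0,1]^n$ and, for each chunk $c$, a distribution $\mu^c$ of its number of ones.

For each $N\in\{M,2M,\dots,RM\}$, let
$$\Gamma_N=\{Ax\bmod N:\ x\in\mathbb Z^n\}.$$
This group is a quotient of $A\mathbb Z^n/NA\mathbb Z^n$, so it has at most $N^r$ elements. Build an acyclic network with one stage per chunk. At the stage of a chunk with column $a$, each state $\omega\in\Gamma_N$ has an arc with label $i$ to the state $\omega+ia$ of the next stage, for $i=0,\dots,N-1$.

Send a unit flow through all stages, starting from the state $0$, and let $\lambda$ be its distribution on the final states. Require the total flow on the arcs with label $i$ at stage $c$ to equal $\sum_{k\equiv i\ (\mathrm{mod}\ N)}\mu^c_k$. Finally, require
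$$A\bar z-h\ \ge\ \sum_{\omega\in\Gamma_N}\lambda_\omega\big((\omega-h)\bmod N\big).\tag{11}$$

Every point of $Z$ extends to a solution of this system. Conversely, take a solution and fix $N$. Draw a path from a path decomposition of the flow. For each chunk, draw a binary vector from the distribution supplied by Proposition 2, conditioned on its number of ones being congruent to the label on the path.

The equations on the labels ensure that each chunk retains its original distribution. Hence the resulting vector $z$ has mean $\bar z$. Also, $Az\bmod N$ has distribution $\lambda$. So (11) is (3), and $\bar z\in P_N$. By Theorem 1, the system is an extended formulation of $\operatorname{conv}(Z)$.

The $R$ networks together have at most $Q$ arcs per chunk, hence at most $n+qQ$ arcs. The size for one piece is therefore $O(n\log Q)+(2r\Delta)^{O(r^2)}$.

We now count the pieces. Each nonempty piece lies in its own open cell of the arrangement of hyperplanes $w_i^\top z=\eta_i-\frac12$, taken over the nonzero rows. The normals span a space of dimension $r$, so there are at most $K(m,r)$ cells. They can be listed by inserting the hyperplanes one at a time and solving linear programs. For a bias-free ternary layer there are at most $3^r$ distinct hyperplanes. Empty pieces are detected through their formulations and discarded.

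By Balas's construction [2], the hull of a union of nonempty polytopes with formulations of sizes $g_1,\dots,g_K$ has a formulation of size $\sum_i(g_i+1)$. Applying it to the pieces, each with its constant output pattern, gives (10). Separation amounts to testing a linear system for feasibility, and a Farkas certificate supplies the violated inequality. $\square$

In particular, (10) is polynomial in $n$ for every bias-free ternary layer of rank $O(\sqrt{\log n/\log\log n})$, whatever its number of neurons. The pairs in [17] have rank at most 2. The construction also extends to the whole verification problem.

**Corollary 1.** *If the first layer of a BNN has rank $r\ge1$, the hull of the feasible set of (1) has an extended formulation of size*
$$K(n_1,r)\cdot\Big(O\big(n_0\,r^2\log2r\big)+(2r)^{O(r^2)}\Big),$$
*whatever the number and the widths of the other layers.*

*Proof.* On $\mathbb B^{n_0}$, the perturbation constraint reads $\bar y^\top y^0\ge n_0-\epsilon$. It adds one row with entries in $\mathbb B$ to each piece of the first layer, and raises the rank by at most one. The vectors $y^1,\dots,y^s$ are constant on each piece. The proof of Theorem 2 thus applies. $\square$

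## 4 Lower bounds

The formulation above contains a copy of the inputs for every piece. We now show that, in the worst case, no formulation avoids such a multiplication.

**Theorem 3.** *There are absolute constants $c>0$ and $r_0$ with the following property. For $m,r\ge r_0$, each statement below holds for some layers with weights in $\mathbb B$ and an arbitrarily large number $n$ of inputs.*

*(i) The layer is bias-free, has at most $m$ neurons, and $\operatorname{xc}(\operatorname{conv}S(W,0))\ge2^{cm}\,n$.*

*(ii) Assuming $m\ge r^3$: the layer has at most $m$ neurons and rank at most $r$, and $\operatorname{xc}(\operatorname{conv}S(W,\beta))\ge m^{cr}\,n$.*

*(iii) The layer is bias-free, has rank at most $r$ and at most $2^r$ neurons, and $\operatorname{xc}(\operatorname{conv}S(W,0))\ge2^{cr^2}\,n$.*

### 4.1 A family of valid inequalities

Let $d,D$ be positive integers. For $I,X\subseteq[d]$, $j\in[D]$ and $k\in\{0,\dots,D\}$, put $\nu=|I\cap X|$ and
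$$F_{I,j}(X,k)=\nu k+(j-k)^+-j\,\nu(2-\nu).\tag{12}$$
This equals $(j-k)^+$ if $\nu=0$ and $(k-j)^+$ if $\nu=1$. It is also nonnegative if $\nu\ge2$.

**Proposition 3.** *Suppose that a polytope $T$ contains points $p(X,k)$ with the following property. For every $(I,j)$, some affine function is nonnegative on $T$ and takes the value $F_{I,j}(X,k)$ at each $p(X,k)$. Then $\operatorname{xc}(T)\ge(3/2)^dD$.*

*Proof.* Consider a formulation of size $g$, and lift each point $p(X,k)$ to one of its solutions. Each affine function in the statement has minimum $0$ on $T$, attained at $p(\emptyset,D)$. By Farkas' lemma, it is a nonnegative combination of the $g$ slacks of the formulation. Hence the positive entries of the matrix $F$ are covered by $g$ rectangles that contain only positive entries.

There are $3^dD$ triples $(I,X,j)$ with $I\cap X=\emptyset$, and each satisfies $F_{I,j}(X,j-1)=1$. Let $\mathcal F$ be the family of these triples whose entries lie in one given rectangle. For $(I,X,j),(I',X',j')\in\mathcal F$, the entry $F_{I,j}(X',j'-1)$ is positive. Therefore
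$$j'\le j\ \Rightarrow\ |I\cap X'|\ne1,\qquad\qquad j'>j\ \Rightarrow\ I\cap X'\ne\emptyset.\tag{13}$$

We show by induction on $d$ that any family of such triples satisfying (13) has at most $2^d$ members. For $d=0$, the second implication allows only one value of $j$.

For $d\ge1$, *project* a triple by deleting the element $d$ from both sets. Let $\mathcal F_1$ be the set of projections of the triples with $d\notin X$. Let $\mathcal F_2$ be the set of projections of those with $d\notin I$. Within either group, projection preserves all intersections $I\cap X'$. So both families satisfy (13).

A projected triple $(I,X,j)$ has three possible preimages: itself, $(I\cup\{d\},X,j)$ and $(I,X\cup\{d\},j)$. By (13), the last two cannot both belong to $\mathcal F$. If two preimages belong to $\mathcal F$, one of them is thus $(I,X,j)$, and the projection lies in both $\mathcal F_1$ and $\mathcal F_2$. Consequently
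$$|\mathcal F|\le|\mathcal F_1|+|\mathcal F_2|\le2^d.$$
It follows that $g\,2^d\ge3^dD$. $\square$

### 4.2 Construction of the layers

Write $z(J)=\sum_{i\in J}z_i$, and let $\mathbb 1[\cdot]$ denote an indicator. For sets $J_1,\dots,J_g\subseteq[p]$ and nonempty sets of allowed values $V_i\subseteq\{0,\dots,|J_i|\}$, define
$$T=\operatorname{conv}\Big\{\big(z,(\mathbb 1[z(J_i)=v])_{i\in[g],\,v\in V_i}\big):\ z\in\{0,1\}^p,\ z(J_i)\in V_i\text{ for all }i\Big\}.\tag{14}$$

**Proposition 4.** *The polytope (14) is an affine image of a face of the hull of a layer with $2p$ inputs, $2+2\sum_i|V_i|$ neurons and weights in $\mathbb B$. The biases are $0$ and $\pm(2|J_i|-4v)$, for $v\in V_i$. The weight matrix has at most one more distinct column than the incidence matrix of $J_1,\dots,J_g$.*

*Proof.* The average of $\operatorname{sign}(\lambda)$ and $\operatorname{sign}(-\lambda)$ is $\mathbb 1[\lambda=0]$. Use such a pair of neurons for $\lambda=\sum_{l=1}^{2p}y_l$, and pass to the face where its indicator equals $1$. The last $p$ inputs allow every $z\in\{0,1\}^p$ to extend to this face.

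For each $i$ and $v\in V_i$, use another pair for
$$\lambda=\sum_{l\in J_i}y_l-\sum_{l\in[2p]\setminus J_i}y_l+2|J_i|-4v.$$
On the face, this equals $4(z(J_i)-v)$. So the inequalities $\sum_{v\in V_i}\mathbb 1[z(J_i)=v]\le1$ are linear in the outputs and valid there. Setting them to equality gives a face that projects onto $T$. The last $p$ inputs all have the same column. $\square$

We use two further observations.

- **(O1)** A bias can be replaced by additional inputs whose weights add up to it, by passing to the face where these inputs equal $1$.
- **(O2)** Consider a *block* of binary variables $z_1,\dots,z_u$, and call their sum its *count*. If $\varphi$ is convex, then
$$\varphi\Big(\sum_iz_i\Big)\le\varphi(0)+\sum_i\big(\varphi(i)-\varphi(i-1)\big)z_i,$$
with equality when the ones of the block come first.

In both constructions below, every vertex of $T$ encodes a pair $(X,k)$, and every pair is encoded. We express (12) as an affine function plus a sum of convex functions of block counts. Let $p(X,k)$ be the vertex encoding $(X,k)$ in which the ones of every block come first. Then (O2) gives the hypothesis of Proposition 3.

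*Proof of Theorem 3.*

*Statement (i).* Take a block of $D$ variables with count $v_0$, and blocks of $2D$ variables with counts $u_1,\dots,u_d$. Add a binary variable $w_Y$ for each $Y\subseteq[d]$. Define (14) by the conditions
$$\sum_Yw_Y=1,\qquad u_b+v_0\in\{D,2D\},\qquad u_b+v_0+\sum_{Y\ni b}w_Y\in\{D,2D+1\}\qquad(b\in[d]).$$
Let $X$ be the set with $w_X=1$, and put $k=D-v_0$. The conditions say exactly that $u_b=k+D\,\mathbb 1[b\in X]$ for all $b$.

It follows that $\nu k=\sum_{b\in I}(u_b-D)^+$. The term $(j-k)^+$ is convex in $v_0$. The last term of (12) depends only on $X$, so it is linear in $w$. Thus $\operatorname{xc}(T)\ge(3/2)^dD$.

Here $p=(2d+1)D+2^d$. Proposition 4 gives $8d+4$ neurons, whose biases are even integers of absolute value at most $2p$. By (O1), $2p$ additional inputs with weights in $\mathbb B$ remove them. For every $D\ge2^d$, the resulting layer has $n=4p\le8(d+1)D$ inputs. Its hull therefore has extension complexity at least
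$$\frac{(3/2)^d}{8(d+1)}\,n.$$
Take $d=\lfloor(m-4)/8\rfloor$.

*Statement (ii).* Let $\rho,\ell\ge1$, $U=2^\ell$ and $d=\rho\ell$. Split $[d]$ into $\rho$ groups of $\ell$ elements. This identifies a set $X\subseteq[d]$ with digits $X_1,\dots,X_\rho\in\{0,\dots,U-1\}$. Put $X_0=0$.

Take two blocks of $D$ variables, with counts $u_0$ and $v_0$. For each $b\in[\rho]$, take blocks of $UD$ and $U^2D$ variables, with counts $u_b$ and $v_b$ respectively. Define (14) by the conditions
$$u_b+v_{b'}\in\{D(1+X_b+UX_{b'}):\ X\subseteq[d]\}\qquad(b,b'\in\{0,\dots,\rho\}).$$
Put $k=u_0$. The conditions for $(0,0)$, $(b,0)$ and $(0,b)$ give
$$v_0=D-k,\qquad u_b=k+DX_b,\qquad v_b=D-k+DUX'_b$$
for some digits $X_b,X'_b$. The condition for $(b,b)$ forces $X'_b=X_b$. Conversely, each pair $(X,k)$ gives admissible counts in this way.

The value of $u_b+v_{b'}$ determines $(X_b,X_{b'})$. So every function of at most two digits is affine on $T$. Write $\nu=\sum_b\nu_b(X_b)$, where $\nu_b(X_b)\in[0,\ell]$ counts the elements of $I\cap X$ in group $b$. Then $\nu(2-\nu)$ is a sum of functions of at most two digits, hence affine. The term $(j-k)^+$ is convex in $u_0$.

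It remains to express $\nu k$. For $x=0,\dots,U-1$, let $\varphi_b$ have slope $\nu_b(x)+\ell x$ on $[Dx,D(x+1)]$, and let $\psi$ have slope $\ell x$ on $[DUx,DU(x+1)]$. These slopes are nondecreasing in $x$, so they define continuous convex functions. We have
$$\varphi_b(u_b)+\psi(v_b)=\nu_b(X_b)\,k+\big(\varphi_b(DX_b)+\psi(DUX_b)+\ell DX_b\big).$$
The bracket depends only on $X_b$, so it is affine on $T$. Summing over $b$ expresses $\nu k$ in the required form. Thus $\operatorname{xc}(T)\ge(3/2)^{\rho\ell}D$.

Here $p=(2+\rho U+\rho U^2)D\le2\rho U^2D$. Proposition 4 gives a layer with $n\le4\rho U^2D$ inputs and at most $2+2(\rho+1)^2U^2$ neurons. It has at most $2\rho+3$ distinct columns, which bounds its rank.

Take $\rho=\lfloor(r-3)/2\rfloor$ and $\ell=\lfloor(\log_2m)/6\rfloor$. The rank is at most $r$. Since $m\ge r^3$, the number of neurons is at most $r^2U^2\le m$. For every $D$, the extension complexity is at least
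$$\frac{(3/2)^{\rho\ell}}{4\rho\,4^\ell}\,n=m^{\Omega(r)}\,n.$$

*Statement (iii).* Use the second construction with $\ell=\rho$. Its biases are multiples of $2D$ of absolute value at most $4U^2D=2^{2\rho+2}D$. Every such number is a signed sum of the $2\rho+3$ numbers
$$D,\ D,\ 2D,\ 4D,\ \dots,\ 2^{2\rho+1}D.$$
Indeed, the signed sums of all but the first are the odd multiples of $D$ of absolute value below $2^{2\rho+2}D$.

Apply (O1) with blocks of these sizes, each neuron having a constant weight on each block. The layer becomes bias-free. It has at most $4\rho+6$ distinct columns and $n\le4(\rho+1)4^\rho D$ inputs.

Take $\rho=\lfloor(r-6)/4\rfloor$. The rank is at most $r$, and the number of neurons is at most $2+2(\rho+1)^24^\rho\le2^r$. For every $D$, the extension complexity is at least
$$\frac{(3/2)^{\rho^2}}{4(\rho+1)4^\rho}\,n=2^{\Omega(r^2)}\,n.\qquad\square$$

Theorems 2 and 3 combine as follows.

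**Corollary 2.** *For sufficiently large $m$ and $r$, the costs per input of the following classes of ternary layers are as listed. The same estimates hold when the weights are restricted to $\mathbb B$.*

| Class of layers | Cost per input |
|---|---|
| at most $m$ neurons, with or without biases | $2^{\Theta(m)}$ |
| at most $m$ neurons, rank at most $r$, arbitrary biases, where $m\ge r^3$ | $m^{\Theta(r)}$ |
| any number of neurons, rank at most $r$, bias-free | $2^{\Theta(r^2)}$ |

The construction for (iii) also limits the rank up to which polynomial size can be guaranteed. Fix an exponent $e$. For large $r$, the free parameter $D$ can be chosen so that
$$\frac{cr^2}{2e}\le\log_2n\le\frac{cr^2}{e}.$$
This gives bias-free layers with at most $n$ neurons, rank $O(\sqrt{e\log n})$ and extension complexity at least $n^e$. The rank $O(\sqrt{\log n/\log\log n})$ reached in §3.3 is thus optimal up to a factor $O(\sqrt{\log\log n})$.

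## 5 Conclusion

We extended the disjunctive approach from neuron pairs to arbitrary groups of neurons of a layer. Congruences with bounded moduli take the place of the parity inequalities that suffice for two neurons. For the three classes of ternary layers in Corollary 2, the resulting cost per input is optimal among all linear extended formulations, up to constant factors in the exponent.

These results are structural. The moduli are large, and we have not evaluated the formulations computationally. We also leave open the exact constants in the exponents, the cost per input for $r\ll m<r^3$, and whether the additive term $(2m)^{O(m^2)}$ for $m$ ternary neurons can be substantially reduced.
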